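# A direct proof of the regularity theorem for a family of variational inequalities

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

Brézis and Stampacchia [1] considered fourth order variational inequalities with the constraint $\alpha\le\Delta v\le\beta$, where $\alpha<0<\beta$ are smooth. For a right-hand side in $L^q$, $q>n$, they proved that the Laplacian of the solution is locally Lipschitz continuous. Answering a question of Stampacchia, Torelli [5] extended this to a smooth strongly elliptic operator $\Lambda$ of order $2m$, acting on a Banach space $E$ with $W_0^{2m,p}(\Omega)\subset E\subset W^{2m,p}(\Omega)$, $p\ge2$. Here $\Omega\subset\mathbf R^n$ is bounded and open, and $n\ge2$. With
$$\tilde K=\{v\in E:\ \alpha\le\Lambda v\le\beta\ \text{ a.e. in }\Omega\},$$
his result [5, Theorem 4.1] is the following:

*suppose that $\Lambda(E)$ is closed in $L^p(\Omega)$, and that $f\in E'$ annihilates the kernel of $\Lambda$ and belongs to $L^q(\Omega)$, $q>\max(n/(2m-1),1)$. If*
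$$u\in\tilde K;\qquad \int_\Omega\Lambda u\,\Lambda(v-u)\,dx\ \ge\ \langle f,v-u\rangle,\qquad\forall v\in\tilde K,\tag{1.1}$$
*then $\Lambda u\in W^{1,\infty}_{\rm loc}(\Omega)$ and $u\in W^{2m+1,r}_{\rm loc}(\Omega)$ for all $r<\infty$, while in general $u\notin W^{2m+2,r}_{\rm loc}(\Omega)$.*

The proof in [5], the only one we know in this generality, constructs a Lagrange multiplier. The closed range theorem turns (1.1) into an inequality for $U=\Lambda u$, and Rockafellar's duality theorem gives a multiplier in $(L^\infty(\Omega))'$. One must then show that this multiplier is locally a smooth function. That step uses Banach's criterion for weak\* closed subspaces, interior estimates and a compactness argument with nets.

We prove the theorem by inserting one explicit test function in (1.1). The idea is that, wherever $U(x+h)-U(x)$ exceeds $L|h|$, the excess can be moved from $x+h$ to $x$. This respects the constraints, and for large $L$ the inequality forces the excess to vanish. No multiplier, duality theorem or compactness argument is needed. Of the tools of [5] we keep only Sobolev's embedding and the interior $L^r$ theory of the linear operator $\Lambda$, which we use in the form of a parametrix. The hypotheses on the range and on the kernel of $\Lambda$ turn out to be superfluous for $p<\infty$. For $p=\infty$ the range is never closed (Remark 4.2), so no case of the statement above is lost.

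Taking $U$ as the unknown comes from [1] and [5]. Comparing a solution with its translates is the classical idea behind the Haar–Radó theorem for functionals of the gradient (see Mariconda and Treu [3]); here it is applied to $\Lambda u$ instead of $u$. Restoring a constraint by contracting towards a strictly admissible point is a standard device of convex optimization.

Section 2 fixes the hypotheses and recalls the linear theory. Section 3 converts perturbations of $U$ into test functions, and Section 4 contains the theorem.

## 2. – Preliminaries.

*a)* All functions are real valued. We write $(v,w)=\int_\Omega vw\,dx$, and $L^\infty_c(\Omega)$ for the bounded measurable functions with compact support in $\Omega$. Let $\Omega\subset\mathbf R^n$, $n\ge2$, be bounded and open, and let $m\ge1$. We assume:

**(2.1)** $E$ is a Banach space with continuous embeddings $W_0^{2m,p}(\Omega)\subset E\subset W^{2m,p}(\Omega)$, where $2\le p<\infty$.

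**(2.2)** $\Lambda$ is an elliptic differential operator of order $2m$ with coefficients in $C^\infty(\bar\Omega)$.

**(2.3)** $\alpha,\beta$ are bounded and locally Lipschitz in $\Omega$, and $\alpha\le-\delta$, $\beta\ge\delta$ for a constant $\delta>0$.

**(2.4)** $f\in E'$, and its restriction to $C_c^\infty(\Omega)$ is a function in $L^q_{\rm loc}(\Omega)$, again denoted by $f$, with $q>\max(n/(2m-1),1)$.

We may suppose $q<\infty$. Condition (2.3) holds if, as in [5], $\alpha,\beta\in C^\infty(\bar\Omega)$ and $\alpha<0<\beta$ on $\bar\Omega$.

*b)* We quote two textbook facts about linear operators.

First, $\Lambda$ has a parametrix [2, Theorem 18.1.24]. That is, there is a properly supported pseudo-differential operator $Q$ of order $-2m$ on $\Omega$ such that
$$\Lambda Q=I+R,\qquad Q\Lambda=I+S,\tag{2.5}$$
where $R$ and $S$ are properly supported and have kernels in $C^\infty(\Omega\times\Omega)$. "Properly supported" means that the support of the kernel meets $C\times\Omega$ and $\Omega\times C$ in compact sets, for every compact $C\subset\Omega$. We write
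$$Rg(y)=\int_\Omega\rho(y,x)\,g(x)\,dx .$$
(For $\Lambda=\Delta$, the kernel of $Q$ is simply the Newtonian kernel, cut off away from the diagonal.)

Second, operators with symbol in $S^{-2m}$ are bounded from $W^{k,r}(\mathbf R^n)$ to $W^{k+2m,r}(\mathbf R^n)$ for integers $k\ge0$ and $1<r<\infty$ [4, Chapter VI, §5]. For $Q$ and its transpose $Q^t$ this says that
$$Q,\ Q^t:\ W^{k,r}_{\rm loc}(\Omega)\to W^{k+2m,r}_{\rm loc}(\Omega)\quad\text{are continuous.}\tag{2.6}$$

*c)* Put $F=Q^tf$. By (2.6) and Sobolev's embedding, since $(2m-1)q>n$,
$$F\in W^{2m,q}_{\rm loc}(\Omega)\subset C^1(\Omega).\tag{2.7}$$
For each compact $C\subset\Omega$, the operator $Q$ maps the $L^p$ functions supported in $C$ continuously into $W_0^{2m,p}(\Omega)$, hence into $E$. Therefore
$$Qg\in E,\qquad\langle f,Qg\rangle=(F,g),\qquad\forall g\in L_c^\infty(\Omega).\tag{2.8}$$
Indeed, for $g\in C_c^\infty(\Omega)$ the identity is the definition of $F$, and the general case follows by mollifying $g$.

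## 3. – A perturbation lemma.

LEMMA 3.1. *Assume* (2.1)–(2.4), *let $u$ solve* (1.1), *and put $U=\Lambda u$. There is a constant $M\ge0$ such that*
$$(F-U,g)\le M\,\|Rg\|_\infty\tag{3.1}$$
*for every $g\in L_c^\infty(\Omega)$ with $\alpha\le U+g\le\beta$.*

PROOF. In terms of the linear form $\ell(v)=\langle f,v\rangle-(U,\Lambda v)$, inequality (1.1) says that $\ell(v)\le\ell(u)$ for all $v\in\tilde K$. In particular $\ell(u)\ge\ell(0)=0$.

Let $\varepsilon=\|Rg\|_\infty/\delta$, so that $\varepsilon\alpha\le Rg\le\varepsilon\beta$. Then $\Lambda(u+Qg)=U+g+Rg$ lies between $(1+\varepsilon)\alpha$ and $(1+\varepsilon)\beta$. Hence
$$v=\frac{u+Qg}{1+\varepsilon}\in\tilde K,$$
and $\ell(v)\le\ell(u)$ becomes $\ell(Qg)\le\varepsilon\,\ell(u)$. By (2.5) and (2.8),
$$\ell(Qg)=(F-U,g)-(U,Rg).$$
So (3.1) holds with $M=\ell(u)/\delta+\|U\|_{L^1(\Omega)}$. ∎

## 4. – Application to regularity.

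THEOREM 4.1. *Under the hypotheses* (2.1)–(2.4), *every solution $u$ of* (1.1) *satisfies*
$$\Lambda u\in W^{1,\infty}_{\rm loc}(\Omega),\qquad u\in W^{2m+1,r}_{\rm loc}(\Omega)\quad\forall r<\infty .$$
*This regularity is maximal: for all $\Omega,m,p$ as in Section 2 there are data satisfying all the hypotheses of* [5, Theorem 4.1], *with $f\in C_c^\infty(\Omega)$, and a solution that belongs to $W^{2m+2,r}_{\rm loc}(\Omega)$ for no $r\ge1$.*

PROOF. *a) Regularity.* Choose a representative of $U=\Lambda u$ with $\alpha\le U\le\beta$ everywhere. Fix an open ball $B$ with $\bar B\subset\Omega$, and let $[w]$ denote the Lipschitz constant of a function $w$ on $B$. Put
$$A=\sup_{y\in\Omega}\,[\rho(y,\cdot)],\qquad L=\max\big([\alpha],\ [\beta],\ [F]+MA\big).$$
The number $A$ is finite because $\rho$ is smooth and properly supported. Then $L$ is finite by (2.3) and (2.7).

Given $h\in\mathbf R^n$, define
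$$\psi(x)=\begin{cases}\big(U(x+h)-U(x)-L|h|\big)^+&\text{if }x\in B\text{ and }x+h\in B,\\[2pt] 0&\text{otherwise,}\end{cases}$$
$$g(x)=\psi(x)-\psi(x-h).$$
The function $g$ is bounded and vanishes outside $B$. At a point $x$ where $\psi(x)>0$ we have
$$U(x)+\psi(x)=U(x+h)-L|h|\le\beta(x+h)-L|h|\le\beta(x),$$
$$U(x+h)-\psi(x)=U(x)+L|h|\ge\alpha(x)+L|h|\ge\alpha(x+h).$$
Consequently, throughout $\Omega$,
$$\alpha\le U-\psi(\cdot-h)\le U+g\le U+\psi\le\beta,$$
so Lemma 3.1 applies to $g$.

For every $w\in L^1(B)$, a change of variable gives
$$(w,g)=-\int_{\{\psi>0\}}\big(w(x+h)-w(x)\big)\,\psi(x)\,dx .$$
Taking in turn $w=U$, $w=F$ and $w=\rho(y,\cdot)$, we find
$$-(U,g)=\int\psi^2+L|h|\int\psi,\qquad|(F,g)|\le[F]\,|h|\int\psi,\qquad\|Rg\|_\infty\le A\,|h|\int\psi .$$
Thus (3.1) yields
$$\int\psi^2+L|h|\int\psi\ \le\ \big([F]+MA\big)|h|\int\psi\ \le\ L|h|\int\psi ,$$
and $\psi=0$ a.e.

Using this for $h$ and for $-h$, we obtain
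$$|U(x+h)-U(x)|\le L|h|\qquad\text{for a.e. }x\in B\cap(B-h).$$
As $L$ does not depend on $h$, it follows that $U\in W^{1,\infty}(B)$. The ball was arbitrary, so $U\in W^{1,\infty}_{\rm loc}(\Omega)$. Finally, $u=QU-Su$ by (2.5), and $Su$ is smooth. Hence (2.6) with $k=1$ gives $u\in W^{2m+1,r}_{\rm loc}(\Omega)$ for all $r<\infty$.

*b) Maximality.* We may assume $0\in\Omega$. Take
$$E=W^{2m,p}(\Omega),\qquad\Lambda=(1-\Delta)^m,\qquad\alpha=-1,\qquad\beta=1 .$$
The operator $\Lambda$ is strongly elliptic. Its range $\Lambda(E)$ is all of $L^p(\Omega)$, because $(1-\Delta)^{-m}$ maps $L^p(\mathbf R^n)$ into $W^{2m,p}(\mathbf R^n)$.

Choose $w\in C_c^\infty(\Omega)$ with $w=1+x_1$ near $0$, and let $f=\Lambda w$. Then $\langle f,v\rangle=(w,\Lambda v)$ for all $v\in E$, so $f$ annihilates the kernel of $\Lambda$. Let
$$U=\max\big(-1,\min(w,1)\big),$$
and pick $u\in E$ with $\Lambda u=U$. For $v\in\tilde K$ we have $(U-w)(\Lambda v-U)\ge0$ a.e., and integration gives (1.1).

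Near $0$ we have $U=1+\min(x_1,0)$, so $\partial_1^2U$ is there a nonzero measure carried by a hyperplane. Thus $\Lambda u\notin W^{2,1}_{\rm loc}(\Omega)$, and hence $u\notin W^{2m+2,1}_{\rm loc}(\Omega)$. ∎

REMARK 4.1. The argument of [5] also represents $\Lambda u$ as a truncation, which in special cases gives regularity up to the boundary [5, Remark 4.1]. That representation is not part of the theorem, and our proof bypasses it. We obtain instead the explicit bound $|\nabla\Lambda u|\le L$ in $B$.

REMARK 4.2. In [5] the exponent is only required to satisfy $p\ge2$. The value $p=\infty$ adds no case, because $\Lambda(E)$ is then never closed in $L^\infty(\Omega)$. This follows from the classical example showing that elliptic $L^r$ estimates fail for $r=\infty$.

Let $0\in\Omega$. Since $n\ge2$, some homogeneous polynomial $P\ne0$ of degree $2m$ is annihilated by the principal part of $\Lambda$ frozen at $0$. Put $v=\chi P\log\log(1/|x|)$, where $\chi\in C_c^\infty(\Omega)$ has small support and equals $1$ near $0$. As $x\to0$, the derivatives of $v$ of order less than $2m$ tend to $0$, while
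$$D^\gamma v=(D^\gamma P)\log\log(1/|x|)+o(1),\qquad|\gamma|=2m.$$
So $v\notin W^{2m,\infty}_{\rm loc}(\Omega)$, although $g=\Lambda v$ is continuous with compact support.

If $g_j$ are mollifications of $g$, then $Qg_j\in C_c^\infty(\Omega)\subset E$ and $\Lambda Qg_j\to g+Rg$ uniformly. If $\Lambda(E)$ were closed, some $e\in E\subset W^{2m,\infty}(\Omega)$ would satisfy $\Lambda(e-v)=Rg$. By (2.5), $e-v$ would be smooth, which is a contradiction.
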